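# Does Weak-to-strong Generalization Survive Bootstrapping under Spurious Correlations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bootstrapped weak-to-strong (W2S) training, each student becomes the next teacher. We study such chains in the spurious-correlation model of Liu, Dong, and Lei, whose one-step analysis recommends keeping the minority fraction unchanged. We show that this does not make a chain stable. For every positive minority fraction and every fixed ratio of pseudolabels to dimension, however large, there are two models whose risk grows exponentially as they teach each other on fresh data. Both models can represent the target, and pseudolabeling adds no noise. The worst-case exponent is $\frac{27}{4096}\kappa^2\nu^2+O(\nu^3)$, where $\nu$ is the ratio of core dimension to pool size and $\kappa$ is the excess kurtosis of the group feature. For general schedules, we determine the worst-case log-amplification up to constants. Away from three exceptional fractions, stability holds exactly when the ratios are square-summable and the fractions have bounded variation up to a square-summable error. Finally, relabeling a single pool keeps the risk bounded forever.

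## 1 Introduction

A student fine-tuned on the pseudolabels of a weaker teacher can outperform that teacher. To bridge large capability gaps, Burns et al. (2024) proposed *bootstrapping* this effect along a chain of models. The standard theory is reassuring here. Population least squares is an orthogonal projection, so a student that can represent the target is never worse than its teacher (Charikar et al., 2024).

Liu, Dong, and Lei (2026), henceforth LDL, examined one W2S step on group-imbalanced data. In their analysis, W2S succeeds when teacher and student see the same minority fraction, and a mismatch carries a quadratic penalty. One might conclude that a chain is safe if this fraction is held fixed or moved slowly. We ask *which schedules of minority fractions and pool sizes keep a chain stable, and how fast the others fail.*

**Our contributions.**

- **Instability without distribution shift.** Chains with perfectly matched fractions can diverge exponentially (Theorem 1). We find the sharp leading-order exponent (Theorem 2) and show that divergence can be arbitrarily fast when minority samples are scarce (Theorem 3).
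- **A characterization of stable schedules.** Worst-case amplification is governed by the squared dimension-to-sample ratios and a total-variation denoising energy of the fractions (Theorem 4).
- **A remedy without group labels.** Reusing one unlabeled pool is stable for all representations (Proposition 2).

### 1.1 Related Works

**W2S generalization.** Our model is that of LDL, which builds on Dong et al. (2025). Recent theory treats ridge and ridgeless two-stage pipelines (Wu et al., 2026; Zeinalpour and Najafi, 2026) and several teachers for one student (Li and Cai, 2026). These works concern a single generation.

**Recursive training.** In underparameterized regression, fresh label noise makes the risk grow linearly with the number of generations (Dohmatob et al., 2024), and accumulating data prevents this (Gerstgrasser et al., 2024). Those analyses fix the representation, so their error would not grow without new noise. Abdel Sadek et al. (2026) observe progressive misalignment under recursive self-distillation of language models.

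**Projections in changing metrics.** Mismatched norms are a known cause of divergence in temporal-difference learning (Tsitsiklis and Van Roy, 1997). Combettes and Vũ (2013) prove stability of variable-metric projections under a bounded-variation type assumption. In our model, Theorem 4 replaces that assumption by a weaker one that is also necessary.

**Inversion bias.** Inverse sample covariances are biased (Dereziński et al., 2021). Fixed-point equations like (1) below are standard for mixtures (Benaych-Georges and Couillet, 2016), and our derivation uses the double leave-one-out idea of El Karoui et al. (2013). Our contribution is the long-run dynamics that this bias produces.

## 2 A Theory of Bootstrapped W2S under Spurious Correlation

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\Pi_V$ for the orthogonal projector onto $V$. A plane is a two-dimensional subspace. Constants $c,C>0$ never depend on the number of generations.

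### 2.1 Problem Setup: Chains of Teachers and Students

**Definition 1 (Task, after LDL).** Under $\mathcal D(\eta)$, the group is $g\sim\mathrm{Bernoulli}(\eta)$ and the group feature is $\xi\mid g\sim N(g\mu,I_p)$, with $p\ge4$. The core feature $z\sim N(0,I_d)$ is independent of both. Labels are $f_*=z^\top\beta_*$ plus independent $N(0,\sigma_y^2)$ noise, with $\sigma_y>0$. Put $\rho=|\mu|>0$, $e=\mu/\rho$ and $w=[1;\xi]$.

We have rescaled LDL's $\sigma_\xi$ to one. The variance and excess kurtosis of $e^\top\xi$ are
$$\lambda(\eta)=1+\rho^2\eta(1-\eta),\qquad \kappa(\eta)=\frac{\rho^4\eta(1-\eta)\,(1-6\eta(1-\eta))}{\lambda(\eta)^2}.$$

**Definition 2 (Bootstrapped W2S).** Model $k$ is linear in $z\otimes\psi_k$, where $\psi_k=[1;S_k^\top\xi]\in\mathbb R^{p_k}$, $2\le p_k\le p$, and $S_k$ has orthonormal columns spanning $V_k\subset\mathbb R^p$.

- The first teacher $f_0$ is the least-squares fit to $n$ labeled samples from $\mathcal D(\eta_0)$.
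- For $k\ge1$, $f_k$ is the least-squares fit to the predictions of $f_{k-1}$ on $N_k$ fresh inputs from $\mathcal D(\eta_k)$.

All $\eta_k$ lie in $[0,\frac12]$.

LDL's strength ordering is $p_k\le p_{k-1}$. Our lower bounds respect it, and our upper bounds do not need it.

**Assumption 1 (Proportional limit).** With $p$ fixed, $d\to\infty$, $d/n\to\gamma\in(0,1/p)$ and $d/N_k\to\nu_k\in(0,1/p_k)$. We also allow $\nu_k=0$, meaning population least squares.

Let $\mathrm{ER}_{\eta}(f)=\mathbb E_{\mathcal D(\eta)}(f-f_*)^2$, and fix any test fraction $\eta_t\in[0,1]$. Lemma 1 shows that $\mathrm{ER}_{\eta_t}(f_m)$ converges in probability to a constant $\mathcal R_m$. The worst-case amplification and its exponent are
$$\mathcal A_m=\sup_{V_0,\dots,V_m}\frac{\mathcal R_m}{\mathcal R_0},\qquad \Lambda=\limsup_{m\to\infty}\frac{\log\mathcal A_m}{m}.$$

To describe one generation, drop the index $k$ and put $J=\mathrm{diag}(1,S)$. Define $K\succ0$ and a weight $\pi$ by
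$$\mathbb E[\pi\psi\psi^\top]=\nu K^{-1},\qquad \pi=\frac1{1+\psi^\top K\psi}.\tag{1}$$
Let $P$ be the projection of $\mathbb R^{p+1}$ onto $\mathbb R\oplus V$ in the inner product $\mathbb E[\pi ww^\top]$. For $B\succeq0$, put $\mathcal N(B)=JYJ^\top$, where
$$Y=\nu^{-1}K\,\mathbb E\big[\pi^2(w^\top Bw+\psi^\top Y\psi)\psi\psi^\top\big]K.\tag{2}$$
When $\nu=0$, set $\pi=1$ and $\mathcal N=0$.

**Lemma 1 (Risk recursion).** Equations (1) and (2) have unique solutions, and $\mathcal N$ is linear and preserves positive semidefiniteness. With $M(\eta)=\mathbb E_{\mathcal D(\eta)}[ww^\top]$, we have $\mathcal R_m=\operatorname{tr}(\Gamma_mM(\eta_t))$, where
$$\Gamma_k=P_k\Gamma_{k-1}P_k^\top+\mathcal N_k\big((I-P_k)\Gamma_{k-1}(I-P_k)^\top\big).\tag{3}$$
Here $\Gamma_0=\sigma_y^2J_0K_0J_0^\top$, and $K_0$ solves (1) with $\gamma$ in place of $\nu$.

The weight $\pi$ is one minus a sample's leverage. Each student discounts the samples that look unusual *in its own representation*. Two students can therefore project in different metrics on the same distribution.

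**Remark 1 (Why not iterate LDL's formulas?).** LDL's Lemma 2 amounts to setting $\pi=1$, which is accurate only as the dimension-to-sample ratio vanishes. For example, with $\psi\equiv1$, equation (1) gives the inverse-Wishart value $\nu/(1-\nu)$ rather than $\nu$. Their second moments also contain $\eta^2\mu\mu^\top$ where the mixture has $\eta\mu\mu^\top$. Both differences matter along a chain, so we use none of their risk formulas.

### 2.2 Bootstrapping with Matched Minority Fractions

In this subsection, $\eta_k=\eta$ for all $k\ge0$ and $\nu_k=\nu$ for all $k\ge1$.

**Theorem 1 (Matched chains are unstable).** For every $\rho>0$, $\eta\in(0,\frac12]$ and $\nu\in(0,\frac13)$, there are two planes and constants $c,\delta>0$ such that the chain alternating between these planes satisfies
$$\mathcal R_m\ge c(1+\delta)^m\,\mathcal R_0\qquad\text{for all }m.$$

**Theorem 2 (Sharp exponent).** For fixed $p,\rho,\eta$, as $\nu\to0$,
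$$\Lambda=\frac{27}{4096}\,\kappa(\eta)^2\nu^2+O(\nu^3).$$
A cycle of three planes attains this exponent up to $O(\nu^3)$.

**Theorem 3 (Scarce minority samples).** Let $0<\eta<\nu<1/p$. There is $c>0$, independent of $\rho$, such that for all sufficiently large $\rho$ and any prescribed dimensions $(p_k)$, some chain satisfies
$$\mathcal R_{2m}\ge(c\rho)^{2m}\,\mathcal R_0\qquad\text{for all }m.$$

**Remark 2 (What causes the failure?).**

(a) **Finite pools and groups are both needed.** If $\nu=0$, the risk on $\mathcal D(\eta)$ never increases. If $\mu=0$, then $P$ is the ordinary orthogonal projection. In that case (3) and Lemma 3(b) give the same conclusion for small $\nu$.

(b) **Balanced data do not prevent it.** Theorem 1 includes $\eta=\frac12$.

(c) **The minority count sets the speed.** For a rare, well-separated minority, $\kappa\approx1/\eta$. The leading exponent is then about $0.0066\,(d/\eta N)^2$, which is small when minority samples are plentiful. Once $\eta N<d$, Theorem 3 gives arbitrarily fast growth, even over a stretch of strictly decreasing dimensions.

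### 2.3 Bootstrapping with General Schedules

Define the total-variation denoising energy (Rudin et al., 1992) of the fractions:
$$\mathcal E_m=\min_{b\in\mathbb R^m}\Big\{\sum_{k=1}^m(\eta_k-b_k)^2+\sum_{k=1}^{m-1}|b_{k+1}-b_k|\Big\}.$$
Let $\eta_\dagger=(3-\sqrt3)/6$ be the zero of $\kappa$ in $(0,\frac12)$.

**Theorem 4 (Stable schedules).** Let $\mathcal I\subset(0,\frac12)\setminus\{\eta_\dagger\}$ be compact. There are $\bar\nu,c,C>0$, depending only on $p,\rho,\gamma,\mathcal I$, such that all schedules with $\eta_k\in\mathcal I$ and $0\le\nu_k\le\bar\nu$ satisfy
$$c\Big(\mathcal E_m+\sum_{k=1}^m\nu_k^2\Big)-C\ \le\ \log\mathcal A_m\ \le\ C\Big(\mathcal E_m+\sum_{k=1}^m\nu_k^2\Big)+C.$$
Moreover, every infinite chain has bounded risk if and only if both of the following hold:

1. $\sum_k\nu_k^2<\infty$;
2. $(\eta_k)$ is the sum of a square-summable sequence and a sequence of bounded variation.

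The upper bound and the sufficiency of these conditions hold for all $\eta_k\in[0,\frac12]$.

For pure drift, the worst exponent has a closed form.

**Proposition 1 (Drift with unlimited pseudolabels).** Let $\nu_k=0$ and $\eta_k\in[\eta_-,\eta_+]\subset[0,\frac12]$, and put $r=\sqrt{\lambda(\eta_+)/\lambda(\eta_-)}$. Then $\Lambda\le\log\frac{(r+1)^2}{4r}$. Two models attain equality when the fraction alternates between $\eta_-$ and $\eta_+$.

**Remark 3 (Which schedules are safe?).** Under the hypotheses of Theorem 4:

(a) With monotone fractions, pool sizes $N_k\propto d\,k^a$ are stable exactly when $a>\frac12$.

(b) With unlimited pseudolabels, $\eta_k=\bar\eta+\delta(-1)^kk^{-a}$ is stable exactly when $a>\frac12$. This includes schedules of infinite variation.

(c) The schedule $\eta_k=\bar\eta+\delta\sin\log k$ is unstable because it does not converge. Yet its one-step penalties $(\eta_{k+1}-\eta_k)^2$ are summable.

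## 3 Stabilizing W2S by Reusing the Pool

The instability requires different students to project in different metrics. A shared pool forces them all to use the same empirical metric.

**Proposition 2 (Pool reuse).** Suppose every generation $k\ge1$ uses the same $N$ inputs from $\mathcal D(\eta)$, independent of $f_0$ and relabeled by $f_{k-1}$. There are $\bar\nu,C>0$, depending only on $p,\rho$, such that if $d/N\to\nu\in(0,\bar\nu]$, then with probability tending to one,
$$\sup_m\ \sup_{V_1,\dots,V_m}\mathrm{ER}_\eta(f_m)\le(1+C\sqrt\nu)\,\mathrm{ER}_\eta(f_0).$$

Thus a chain can diverge on $mN$ fresh inputs and stay bounded on just the first $N$ of them.

## 4 Conclusions, Discussions, and Future Directions

Matching minority fractions does not stabilize bootstrapped W2S. Group structure gives finite-sample least squares a representation-dependent bias, and this bias compounds across generations. Fresh pools must grow for the chain to be safe, whereas one shared pool suffices.

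Our results concern worst-case representations, and we report no experiments. Except in Proposition 2, the dimension tends to infinity before the number of generations does. The lower bound in Theorem 4 excludes fractions approaching $0$, $\eta_\dagger$ or $\frac12$. Those boundary schedules remain open, as does the behavior of actual pre-trained representations.

# Appendices

## A Additional Notations

We write $q$ for the dimension of $\psi$. The *tilted law* has density $\pi/\mathbb E\pi$ with respect to $\mathcal D(\eta)$. For $u=(u_0,v)\in\mathbb R\oplus\mathbb R^p$, we call $u_0$ the intercept and $v$ the slope. The slope of $Pu$ is $Qv$, where $Q$ projects onto $V$ in the inner product given by the tilted covariance of $\xi$.

The statement $X=\tilde O(a)$ means that for all $\epsilon,D>0$ and large $N$, $\Pr(|X|>N^\epsilon a)\le N^{-D}$, uniformly over indices. For a standard Gaussian $z$ independent of $A$, the Hanson–Wright inequality gives $z^\top Az=\operatorname{tr}A+\tilde O(\|A\|_F)$. Limits of random quantities are in probability.

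## B Proofs for Section 2

### B.1 The Risk Recursion

**Lemma 2.** Fix $B\succeq0$ and $\nu\in(0,1/q)$. Let $\Phi$ have rows $\phi_i=z_i\otimes\psi_i$ for $i\le N$, and put
$$\tau_i=w_i^\top Bw_i,\quad D=\operatorname{diag}(\tau),\quad G=(\Phi^\top\Phi)^{-1},\quad R=I-\Phi G\Phi^\top,\quad H=G\Phi^\top D\Phi G.$$
Partition $G$ and $H$ into $q\times q$ blocks. Then (1) and (2) have unique solutions, $Y\succeq0$, and
$$\max_i|R_{ii}-\pi_i|\to0,\qquad \|H\|_F\to0,\qquad \sum_{j\le d}H_{jj}\to Y.$$

*Proof.* **Nondegeneracy.** The law of $\psi$ gives no mass to hyperplanes through the origin. By compactness, $\sup_{|u|=1}\Pr(|u^\top\psi|\le t)\to0$ as $t\to0$. The Vapnik–Chervonenkis inequality for slabs then gives, outside an event of exponentially small probability,
$$\sum_ia_i\psi_i\psi_i^\top\succeq cNI\quad\text{for all }a\in[0,1]^N\text{ with }\sum_ia_i\ge N-qd.$$
In particular, $A_N:=\sum_iR_{ii}\psi_i\psi_i^\top\succeq cNI$.

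**Leaving out coordinates.** Let $\mathcal J$ consist of one or two coordinates of $z$. Let $\Phi_{\mathcal J}$ be the corresponding columns, and let $R^{\mathcal J}$ project onto the orthogonal complement of the other columns. Then $G_{\mathcal{JJ}}=(\Phi_{\mathcal J}^\top R^{\mathcal J}\Phi_{\mathcal J})^{-1}$. The matrix $R^{\mathcal J}$ is independent of the coordinates in $\mathcal J$, and $R^{\mathcal J}-R$ is a projector of rank at most $2q$. Hanson–Wright gives
$$\Phi_{\mathcal J}^\top R^{\mathcal J}\Phi_{\mathcal J}=I_{|\mathcal J|}\otimes A_N+\tilde O(N^{1/2}).$$
Hence $G_{jl}=\delta_{jl}A_N^{-1}+\tilde O(N^{-3/2})$, and so $\|G\|_F=\tilde O(N^{-1/2})$. The same bound holds for $\|H\|_F$, since $0\preceq H\preceq(\max_i\tau_i)G$.

The $j$-th block row of $G\Phi^\top$ is $G_{jj}\Phi_j^\top R^{\{j\}}$. Apply the same argument to $\Phi_j^\top R^{\{j\}}DR^{\{j\}}\Phi_j$ and sum over $j$. Up to errors $\tilde O(N^{-1/2})$, we obtain
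$$K_N:=\sum_jG_{jj}=dA_N^{-1},\qquad Y_N:=\sum_jH_{jj}=dA_N^{-1}\Big(\sum_i(RDR)_{ii}\psi_i\psi_i^\top\Big)A_N^{-1}.\tag{4}$$

**Leaving out samples.** Let $G^{(i)},H^{(i)}$ omit sample $i$. The Sherman–Morrison formula gives
$$R_{ii}=\frac1{1+\phi_i^\top G^{(i)}\phi_i},\qquad (RDR)_{ii}=R_{ii}^2\big(\tau_i+\phi_i^\top H^{(i)}\phi_i\big).$$
The differences $G-G^{(i)}$ and $H-H^{(i)}$ have rank at most three, so their nuclear norms are $\tilde O(N^{-1/2})$. By Hanson–Wright in $z_i$, the two quadratic forms above equal $\psi_i^\top K_N\psi_i$ and $\psi_i^\top Y_N\psi_i$, up to $\tilde O(N^{-1/2})$.

**Passing to the limit.** With probability tending to one, $K_N$ lies in a fixed compact set of positive definite matrices. By (4) and the uniform law of large numbers, it solves (1) up to $o_{\mathbb P}(1)$. Thus a solution exists.

Suppose $K,K'$ are solutions and the least $t$ with $K'\preceq tK$ exceeds one. Then $\pi'>\pi/t$ everywhere, so (1) gives $K'\prec tK$, a contradiction. By symmetry the solution is unique. Therefore $K_N\to K$ and $\max_i|R_{ii}-\pi_i|\to0$.

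The linear part $\mathcal L$ of (2) is a positive map with
$$\mathcal L(K)=\nu^{-1}K\,\mathbb E[\pi(1-\pi)\psi\psi^\top]K\prec K.$$
Its spectral radius is therefore below one, so $(I-\mathcal L)^{-1}$ exists and is positive. By (4), $Y_N$ satisfies a linear equation whose coefficients converge to those of (2). Hence $Y_N\to Y$. ∎

*Proof of Lemma 1.* Write $f_k-f_*=z^\top E_kw$. It suffices to prove $E_k^\top E_k\to\Gamma_k$.

We use one observation repeatedly. If responses are $N(0,D)$ conditionally on the design, their regression coefficient is $N(0,H)$. The Gram matrix of its $d$ blocks has conditional mean $Y_N$ and entrywise variance at most $2\|H\|_F^2$, so it converges to $Y$. Taking $\tau_i=\sigma_y^2$ proves the claim for $k=0$.

For the induction step, the case $\nu=0$ is immediate. Otherwise, rotate $z$ so that $E_{k-1}$ consists of $(E_{k-1}^\top E_{k-1})^{1/2}$ followed by zero rows. This is allowed because the pool is fresh. Regression is linear in this fixed-size block, so it suffices to prove convergence when the block is an arbitrary deterministic matrix $L$.

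Split $z=(z',z'')$ with $z'\in\mathbb R^{p+1}$, and split $\Phi=[\Phi',\Phi'']$ accordingly. The student fits $f_*+z'^\top LP^\top w$ exactly. What remains is the response $r_i=z_i'^\top L(I-P)^\top w_i$. With $G,R$ now built from $\Phi''$, its two coefficient blocks are
$$\theta'=(\Phi'^\top R\Phi')^{-1}\Phi'^\top Rr,\qquad \theta''=G\Phi''^\top(r-\Phi'\theta').$$
Hanson–Wright in $z'$ and Lemma 2 give $\Phi'^\top R\Phi'/N\to I\otimes\mathbb E[\pi\psi\psi^\top]$. They also show that the entries of $\Phi'^\top Rr/N$ tend to those of $L(I-P)^\top\mathbb E[\pi w\psi^\top]=0$. Thus $\theta'\to0$.

The observation applies to each column of $\Phi'$, so $G\Phi''^\top\Phi'=O_{\mathbb P}(1)$. It also applies to $r$, with $B=(I-P)L^\top L(I-P)^\top$. The first $p+1$ rows of $E_k$ therefore contribute $PL^\top LP^\top$, and the other rows contribute $\mathcal N(B)$. ∎

### B.2 Reduction to Slopes

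Multiplying (1) by $K$ and taking traces gives $\mathbb E\pi=1-q\nu$. With $\pi\le1$ and the small-ball bound above, this confines $K$ to a compact positive definite set for fixed $\nu,\rho$, uniformly in $V$ and $\eta$.

**Lemma 3.** The following hold uniformly over representations and fractions. In (b) and (c), all ratios $\nu$ are sufficiently small.

(a) For every unit $v_0\in V_0$, $\ \mathcal R_m\ge c\,|Q_m\cdots Q_1v_0|^2\,\mathcal R_0$.

(b) We have $\pi=1-\nu\,\psi^\top(\mathbb E\psi\psi^\top)^{-1}\psi+O(\nu^2|w|^4)$ and $\operatorname{tr}\mathcal N(B)\le C\nu\operatorname{tr}B$.

(c) For each $L\ge1$ there is $C_L$ with the following property. Suppose $L^{-1}|v|^2\le F(v)\le L|v|^2$, $T\ge1$, and
$$F(Q_kv)+C_L\nu_k|v-Q_kv|^2\le TF(v)\quad\text{for all }k,v.$$
Then $\mathcal R_m=O(m^2T^m)\,\mathcal R_0$.

*Proof.* (a) The slope block of $\Gamma_0$ dominates $c\mathcal R_0v_0v_0^\top$. Drop the terms $\mathcal N_k$ in (3). Since $\operatorname{Cov}(\xi)\succeq I$, the risk is at least the trace of the slope block.

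(b) We have $\mathbb E(1-\pi)^2\le q\nu$, so $\mathbb E[\pi\psi\psi^\top]=\mathbb E\psi\psi^\top+O(\sqrt\nu)$ and $K=O(\nu)$. Substituting back into (1) gives $K=\nu(\mathbb E\psi\psi^\top)^{-1}+O(\nu^2)$. Both claims follow from (1) and (2).

(c) Decompose each $\Gamma_k$ into rank-one terms recursively along (3). The intercept of $u-Pu$ is minus the tilted mean of $(v-Qv)^\top\xi$, so $|u-Pu|\le C|v-Qv|$. By (b), the sum of $F$ over the slopes of these terms grows by a factor of at most $T$ per step. The slope block thus has trace $O(T^k\mathcal R_0)$. By Minkowski's inequality, the square root of the intercept entry increases by $O((T^k\mathcal R_0)^{1/2})$ at step $k$. Summing proves the claim. ∎

**Lemma 4 (Two lines).** Consider two inner products on a plane whose generalized eigenvalues have ratio $r^2$. There are nonzero $v_1,v_2$ such that, for $j=1,2$, the projection of $v_{3-j}$ onto $\mathbb Rv_j$ in the $j$-th inner product is $\frac{r+1}{2\sqrt r}v_j$.

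*Proof.* After rescaling the inner products and changing basis, they are $\operatorname{diag}(r,1)$ and $\operatorname{diag}(1/r,1)$. Take $v_1=(1,\sqrt r)$ and $v_2=(\sqrt r,1)$. ∎

### B.3 Proof of Theorem 1

**Each plane has an effective group variance.** Let $V$ be a plane with $a=|\Pi_V\mu|>0$ small. In a suitable basis, $\psi=(1,X,X')$ with $X=ag+\zeta$, where $\zeta,X'$ are independent standard Gaussians. Uniqueness in (1) and the symmetry $X'\mapsto-X'$ give
$$\pi^{-1}=c_0+c_1(X-\bar x)^2+c_2X'^2,$$
with $c_0,c_1,c_2$ in a compact subset of $(0,\infty)$ independent of $a$. An off-diagonal entry of $\mathbb E[\pi\psi\psi^\top]K=\nu I$ gives $\mathbb E[\pi(X-\bar x)]=0$.

Put $T=ag-\bar x$ and
$$h(t)=\mathbb E\frac{t+\zeta}{c_0+c_1(t+\zeta)^2+c_2X'^2}=\int_0^\infty\frac{t\exp\big(-c_0u-\frac{c_1ut^2}{1+2c_1u}\big)}{(1+2c_1u)^{3/2}(1+2c_2u)^{1/2}}\,du.$$
Then $\mathbb Eh(T)=0$. The function $h$ is odd and has the sign of $t$, and each of its derivatives is uniformly bounded on $[-1,1]$. Writing $h_j=h^{(j)}(0)$, the integral shows that $h_1,-h_3,h_5\ge c$.

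By Gaussian integration by parts, the tilted regression coefficient of $g$ on $X$ is
$$\frac{\mathbb E[g\,h(T)]}{\mathbb Eh'(T)+a\,\mathbb E[g\,h(T)]}=\frac{as}{1+a^2s},\qquad s=s(a):=\frac{\mathbb E[(g-\eta)h(T)]}{a\,\mathbb Eh'(T)}.$$
The coefficient on $X'$ vanishes by symmetry. For $v\perp V$, the variable $v^\top\xi$ equals $(\mu^\top v)g$ plus noise independent of $(g,\psi)$. Hence $Qv=\frac{s\,\mu^\top v}{1+a^2s}\Pi_V\mu$. Since $Q$ also fixes $V$,
$$Q\text{ is the projection onto }V\text{ in the metric }I+s(a)\mu\mu^\top.\tag{5}$$

**The effective variance is not constant.** Let $\mathsf k_j$ be the cumulants of $g$. Since $\mathbb Eh(T)=0$, we have $0<\bar x<a$ and $|T|\le a$. Expanding the same identity gives $\mathbb ET=O(a^3)$, and then
$$\mathbb ET^3=\mathsf k_3a^3+O(a^5),\qquad \mathbb ET=-\frac{h_3\mathsf k_3a^3}{6h_1}+O(a^5).$$
Consequently,
$$\mathbb Eh''(T)=\frac{\mathsf k_3a^3}6\Big(h_5-\frac{h_3^2}{h_1}\Big)+O(a^5),\qquad \mathbb Eh^{(4)}(T)=O(a^3).$$
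The cumulant expansion (Khorunzhy et al., 1996), a consequence of Taylor's formula, reads
$$\mathbb E[(g-\eta)h(T)]=\sum_{j=1}^5\frac{\mathsf k_{j+1}a^j}{j!}\,\mathbb Eh^{(j)}(T)+O(a^6).$$
Therefore
$$(s(a)-\mathsf k_2)\,\mathbb Eh'(T)=\frac{\mathsf k_4a^2}6\big(h_3+O(a^2)\big)+a^4\Big[\frac{\mathsf k_3^2}{12}\Big(h_5-\frac{h_3^2}{h_1}\Big)+\frac{\mathsf k_6h_5}{120}\Big]+O(a^5).$$
If $\mathsf k_4\ne0$, the first term dominates. If $\mathsf k_4=0$, then $\mathsf k_2=\frac16$, $\mathsf k_3^2=\frac1{108}$ and $\mathsf k_6=-\frac19$, so the bracket is at most $(\frac1{1296}-\frac1{1080})h_5\le-c$. In both cases $s(a)\to\mathsf k_2>0$, while $s(a)\ne\mathsf k_2$ for small $a$. We can thus fix small $a_1,a_2\in(0,\rho)$ at which $s$ takes distinct positive values.

**Construction.** Put $\Sigma_j=I+s(a_j)\mu\mu^\top$, and take a plane $W$ with $|\Pi_W\mu|=\epsilon>0$ small. The restrictions of $\Sigma_1,\Sigma_2$ to $W$ are not proportional. Lemma 4 gives $v_1,v_2\in W$ with a projection factor exceeding one.

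Let $V^{(j)}=\operatorname{span}(v_j,n_j)$, where $n_j$ is a unit vector that is $\Sigma_j$-orthogonal to $W$. Such vectors form a connected set because $p\ge4$. One of them is orthogonal to both $W$ and $\mu$, and gives $|\Pi_{V^{(j)}}\mu|\le\epsilon$. Another equals $e+O(\epsilon)$, and gives $|\Pi_{V^{(j)}}\mu|\ge\rho-O(\epsilon)$. So some choice gives exactly $a_j$.

By (5), model $V^{(j)}$ then maps $v_{3-j}$ to its $\Sigma_j$-projection on $\mathbb Rv_j$. Lemma 3(a) completes the proof. ∎

### B.4 Proof of Theorem 2

Use whitened coordinates: with $\Sigma=\operatorname{Cov}(\xi)$, replace $\xi$ by $\hat\xi=\Sigma^{-1/2}(\xi-\mathbb E\xi)$ and slopes $v$ by $\Sigma^{1/2}v$. Put $\omega=|\Pi_Ve|^2$. Lemma 3(b) gives $\pi=1-\nu(1+|\Pi_V\hat\xi|^2)+O(\nu^2|w|^4)$. Only the $e$-coordinate of $\hat\xi$ is non-Gaussian, so the tilted covariance is
$$I-\nu(2\Pi_V+\kappa\omega\,ee^\top)+O(\nu^2).$$
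For $v'=Qv$ and $r=v-v'$, tilted orthogonality of $r$ to $V$ gives
$$\Pi_Vr=\nu\kappa\omega(e^\top r)\Pi_Ve+O(\nu^2|r|),\tag{6}$$
$$|v'|^2-|v|^2=-|r|^2-2\nu\kappa\omega(e^\top v')(e^\top r)+O(\nu^2|r||v|).\tag{7}$$

**Upper bound.** Define $F(v)=|v|^2-\nu\kappa U(v)$, where
$$U(v)=\frac14(e^\top v)^2+\frac38\frac{(e^\top v)^4}{|v|^2},\qquad U(0)=0.$$
The gradient of $U$ is homogeneous of degree one and smooth away from zero, hence globally Lipschitz. Let $|v|=1$ and $y=(e^\top v')^2/|v'|^2$, with $y=0$ if $v'=0$. Note that $y\le\omega$.

Up to a bounded multiple of $v'$, the gradient $\nabla U(v')$ equals $\frac{1+3y}2(e^\top v')e$. Also $v'^\top r=O(\nu|r|)$ by (6). Thus (7) yields
$$F(v')-F(v)=-|r|^2-2\nu\kappa\Big(\omega-\frac{1+3y}4\Big)(e^\top v')(e^\top r)+O(\nu^2|r|+\nu|r|^2).$$
By (6), $|e^\top v'|\le\sqrt y+O(\nu)$ and $|e^\top r|\le(\sqrt{1-\omega}+O(\nu))|r|$. Write $\omega=y+(1-y)t$ with $t\in[0,1]$. Then
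$$y(1-\omega)\Big(\omega-\frac{1+3y}4\Big)^2=y(1-y)^3\Big[\frac1{16}-t\Big(t-\frac34\Big)^2\Big]\le\frac{27}{256}\cdot\frac1{16}=:c_*.$$
Using $\nu^2|r|\le\nu^3+\nu|r|^2$, we get
$$F(v')+C_L\nu|r|^2-F(v)\le-(1-C\nu)|r|^2+2\nu|\kappa|\sqrt{c_*}\,|r|+C\nu^3\le c_*\kappa^2\nu^2+O(\nu^3).$$
Since $F(v)=1+O(\nu)$, Lemma 3(c) gives the upper bound.

**Lower bound.** In a three-dimensional space containing $e$, choose a unit vector $u$ and unit vectors $n_1,n_2,n_3\perp u$ at mutual angles of $120^\circ$, with $e=\frac12u+\frac{\sqrt3}2n_1$. Indices are taken modulo three. Within this space, cycle through the planes
$$V^{(j)}=\{v:n_j^\top v=\alpha\nu\,u^\top v\},\qquad \alpha=-\frac{3\sqrt3}{128}\kappa.$$
Represent a slope, up to scale, as $u+\nu x$ with $x\perp u$. For bounded $x$, equation (6) gives $r=\nu(n_j^\top x-\alpha)n_j+O(\nu^2)$. So step $j$ acts by
$$x\mapsto x-(n_j^\top x-\alpha)n_j+O(\nu).$$
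Without the error terms, a full cycle is a contraction with factor $\frac14$. Its periodic orbit is $x_j=\frac{2\alpha}3(n_j-n_{j+1})$, since $n_j^\top x_j=\alpha$ and $x_j-x_{j-1}=2\alpha n_j$. The true orbit started at $x_0$ therefore stays within $O(\nu)$ of this orbit forever, and $r=-2\alpha\nu n_j+O(\nu^2)$ at every step.

We have $\omega_j=1-(e^\top n_j)^2+O(\nu)$, so $\sum_j\omega_j\,e^\top n_j=-\frac{9\sqrt3}{32}+O(\nu)$. By (7), each cycle increases $\log|v|^2$ by
$$\Big(-12\alpha^2-\frac{9\sqrt3}{16}\alpha\kappa\Big)\nu^2+O(\nu^3)=3c_*\kappa^2\nu^2+O(\nu^3).$$
Lemma 3(a) gives the lower bound. ∎

### B.5 Proof of Theorem 3

Constants here are independent of $\rho$. Fix a unit vector $e'\perp e$, and put
$$v_A=(e+e')/\sqrt2,\qquad v_B=\rho^{-1}e+\sqrt{1-\rho^{-2}}\,e'.$$
Odd generations use $v_A$ and even generations use $v_B$. Pad each representation to its prescribed dimension with directions orthogonal to $e,e'$. By symmetry, the padding receives zero coefficients in the tilted regressions below.

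Let $a=\rho/\sqrt2$ and $t=v_A^\top v_B$, which tends to $1/\sqrt2$. Write $X=v_A^\top\xi=ag+\zeta$ and $X_B=v_B^\top\xi=g+\zeta_B$. Let $\beta_A,\beta_B$ be the regression coefficients of $g$ on $X$ and on $X_B$, under the respective tilted laws. Regressing each Gaussian noise on the other gives
$$Q_Bv_A=\big(t+(a-t)\beta_B\big)v_B,\qquad Q_Av_B=\big(t(1-a\beta_A)+\beta_A\big)v_A.\tag{8}$$
Both $\beta_A$ and $\beta_B$ are positive, because tilting preserves the posterior probability of $g=1$, which increases in the relevant feature. Moreover, $\beta_B$ does not depend on $\rho$.

We next bound $a\beta_A$. For any linear form $\ell=u^\top\psi$ of model $A$, Cauchy–Schwarz and (1) give the pointwise bound
$$\pi\ell^2\le u^\top K^{-1}u=\mathbb E[\pi\ell^2]/\nu.\tag{9}$$
Applying (9) on the minority group gives $\mathbb E[\pi X^2]\le1+\frac\eta\nu\mathbb E[\pi X^2]$. Hence $\mathbb E[\pi X^2]\le C$, the tilted mean $\bar x$ of $X$ is bounded, and $\pi\le\min(1,C/X^2)$. Also $s^2:=\mathbb E[\pi(X-\bar x)^2]\ge c$, because $\mathbb E\pi=1-q\nu$ and $X$ has density at most one.

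On $\{g=1\}$ we have $a=(X-\bar x)+(\bar x-\zeta)$. Using (9) again,
$$a\beta_A=\frac{\mathbb E[\pi g\,a(X-\bar x)]}{s^2}\le\frac\eta\nu+\frac{\mathbb E[\pi g(\bar x-\zeta)^2]^{1/2}}s=\frac\eta\nu+o(1)$$
as $\rho\to\infty$, by dominated convergence.

By (8), every two steps multiply the slope by at least $c\rho$. The features of $f_0$ have a law independent of $\rho$, so the constant in Lemma 3(a) is independent of $\rho$ too. ∎

### B.6 Proof of Theorem 4

Let $b$ minimize $\mathcal E_m$. By clipping, its entries lie between the smallest and largest $\eta_k$.

**Upper bound.** Put $\epsilon_k=|\eta_k-b_k|+\nu_k$ and $\|u\|_k^2=u^\top M(b_k)u$. These norms are uniformly equivalent to $|\cdot|$. By Lemma 3(b), the metric defining $P_k$ is uniformly positive definite and equals $M(b_k)+O(\epsilon_k)$. With $r=u-P_ku$ and $\bar\nu$ small,
$$\|P_ku\|_k^2+\operatorname{tr}\big(M(b_k)\mathcal N_k(rr^\top)\big)\le\|u\|_k^2-\tfrac12\|r\|_k^2+C\epsilon_k\|u\|_k\|r\|_k\le(1+C'\epsilon_k^2)\|u\|_k^2.$$
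Passing from $\|\cdot\|_k^2$ to $\|\cdot\|_{k+1}^2$ costs a factor of at most $1+C|b_{k+1}-b_k|$. Multiplying these bounds along (3) proves the claim.

**Steering the slope.** For $v$ with $e^\top v>0$, put $v_\perp=v-(e^\top v)e$ and $\theta(v)=\log(e^\top v/|v_\perp|)$. Whitening leaves $v_\perp$ unchanged. After whitening, the squared cosine between $v$ and $e$ is
$$y(\eta,\theta)=\frac{\lambda(\eta)\exp(2\theta)}{1+\lambda(\eta)\exp(2\theta)}.$$
Suppose $|\theta(v)|\le1$ and $|\Delta|$ is small, and let $y=y(\eta,\theta(v))$. We claim that for either $\omega\in\{y,\frac{3+y}4\}$, some plane satisfies $\theta(Qv)=\theta(v)+\Delta$ and
$$\log\frac{|(Qv)_\perp|}{|v_\perp|}=-y\Delta+\nu\kappa\omega\,y(1-y)\Delta+O(\Delta^2+\nu^2|\Delta|).\tag{10}$$

To prove this, work backward in whitened coordinates. Take a unit vector $v'$ with the target value of $\theta$. Put $t'=e^\top v'$, and define $\omega'$ from $t'^2$ as $\omega$ is defined from $y$. In a three-dimensional space containing $e$ and $v'$, choose a unit $n\perp v'$ with $(e^\top n)^2=1-\omega'$. Let $V$ be the plane in that space normal to $n$.

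By (6), $\tilde n=(I-Q)n$ satisfies
$$\tilde n=n+O(\nu),\qquad v'^\top\tilde n=\nu\kappa\omega't'\,e^\top n+O(\nu^2).$$
Every vector $v(s)=v'+s\tilde n$ projects to $v'$. Its cosine with $e$ is $t(s)=t'+s\,e^\top n+O(\nu|s|+s^2)$. Since $|e^\top n|\ge c$, some $s=O(\Delta)$ gives $t(s)=\sqrt y$, and then
$$\log|v(s)|=\nu\kappa\omega't'(\sqrt y-t')+O(\Delta^2+\nu^2|\Delta|).$$
Equation (10) for $v(s)$ now follows from $|v(s)_\perp|=|v(s)|\sqrt{1-y}$ and $\partial_\theta y=2y(1-y)$. A rescaling and an orthogonal map fixing $e$ carry $v(s)$ to $v$. That map preserves every $\mathcal D(\eta)$, which proves the claim.

We can thus prescribe any path $\theta_k\in[-1,1]$ with small increments $\Delta_k$, starting at $\theta_0=0$. Call the total increase in $\log|v_\perp|$ its *gain*. Fix a small $\epsilon>0$.

**A path that exploits finite pools.** Take $\Delta_k=-\epsilon\nu_k\operatorname{sign}(\theta_{k-1})$, with $\operatorname{sign}0=1$. Then $|\theta_k|\le\epsilon\bar\nu$, and telescoping $\theta_k^2$ gives $2\sum|\theta_{k-1}\Delta_k|\le\sum\Delta_k^2$.

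Choose the better value of $\omega$ at each step. Since $|\kappa|\ge c$ on $\mathcal I$, step $k$ gains at least
$$B_k(\theta_{k-1})\Delta_k+c\nu_k|\Delta_k|-C(\Delta_k^2+\nu_k^2|\Delta_k|).$$
Here $B_k$ is the average of the two coefficients of $\Delta$ in (10), and it is uniformly Lipschitz in $\theta$. Negating the whole path if necessary, we may assume $\sum B_k(0)\Delta_k\ge0$. The gain is then at least
$$(c\epsilon-C\epsilon^2-C\epsilon\bar\nu)\sum\nu_k^2\ge c'\sum\nu_k^2.\tag{11}$$

**A path that exploits drift.** The optimality conditions for $b$ provide $s_k\in[-1,1]$ with
$$s_0=s_m=0,\qquad s_k-s_{k-1}=2(b_k-\eta_k),\qquad s_k=\operatorname{sign}(b_{k+1}-b_k)\ \text{ if }b_{k+1}\ne b_k.$$
Take $\theta_k=\epsilon s_k$, and put $Z(b,\theta)=\int_0^\theta y(b,t)\,dt$. On the convex hull of $\mathcal I$ we have $\partial_\eta y\ge c$, so
$$-y(\eta_k,\theta_{k-1})\Delta_k\ge c\epsilon(b_k-\eta_k)^2-\big[Z(b_k,\theta_k)-Z(b_k,\theta_{k-1})\big]-C\Delta_k^2.$$
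After summation by parts, the bracketed terms contribute
$$\sum_{k<m}\big[Z(b_{k+1},\theta_k)-Z(b_k,\theta_k)\big]\ge c\epsilon\sum_{k<m}|b_{k+1}-b_k|.$$
The other terms in (10) are $O(\Delta_k^2+\nu_k^2)$, and $\sum\Delta_k^2\le4\epsilon^2\mathcal E_m$. For small $\epsilon$, the gain is therefore at least
$$c'\mathcal E_m-C\sum\nu_k^2.\tag{12}$$
The larger of (11) and (12) is at least $c''(\mathcal E_m+\sum\nu_k^2)$. Lemma 3(a) gives the lower bound.

**Infinite chains.** Condition 2 clearly implies $\sup_m\mathcal E_m<\infty$. The converse follows from a diagonal subsequence of minimizers and Fatou's lemma. Sufficiency is then a consequence of the upper bound.

Suppose either condition fails. Concatenating two blocks adds at most $\frac12$ to the sum of their energies, so $\mathcal E+\sum\nu_k^2$ is unbounded on every tail. Choose successive blocks whose gains tend to infinity. After each block, one step resets $\theta$ to zero at bounded cost. The resulting chain has unbounded risk. ∎

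### B.7 Proof of Proposition 1

Here $Q_k$ projects in the metric $I+\eta_k(1-\eta_k)\mu\mu^\top$. Rescale the $e$-coordinate so that these metrics become $\operatorname{diag}(t_k,1,\dots,1)$ with $t_k\in[1/r,r]$.

Wielandt's inequality (Horn and Johnson, 2013, §7.4) states that vectors orthogonal in a metric of condition number at most $r$ have Euclidean cosine at most $\frac{r-1}{r+1}$ in absolute value. Applied to $Q_kv$ and $v-Q_kv$, it gives $|Q_kv|^2\le\frac{(r+1)^2}{4r}|v|^2$. Lemma 3(c) gives the upper bound. Lemma 4, applied in a plane containing $e$, and Lemma 3(a) give equality. ∎

## C Proof for Section 3

*Proof of Proposition 2.* Let $\widehat{\mathrm{ER}}$ be the excess risk averaged over the shared pool. Each fit is an orthogonal projection in the pool's empirical inner product, onto a space containing $f_*$. Hence $\widehat{\mathrm{ER}}(f_m)\le\widehat{\mathrm{ER}}(f_0)$ for every chain and every $m$.

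All errors have the form $z^\top Ew$, and
$$\mathbb E(z^\top Ew)^4=3\,\mathbb E|Ew|^4\le h^2\big(\mathbb E(z^\top Ew)^2\big)^2$$
for some $h=h(p,\rho)$. Conditionally on $f_0$, Chebyshev's inequality gives $\widehat{\mathrm{ER}}(f_0)=(1+o_{\mathbb P}(1))\,\mathrm{ER}_\eta(f_0)$.

Oliveira (2016, Theorem 1.1) proves the following for $N$ i.i.d. vectors in $\mathbb R^D$ whose linear forms satisfy this fourth-moment bound. With probability at least $1-\delta$, the empirical second-moment matrix dominates $1-C_0h\sqrt{(D+\log(2/\delta))/N}$ times its mean, where $C_0$ is an absolute constant.

Apply this to $z\otimes w$, with $D=d(p+1)$ and $\delta=\exp(-d)$. It gives $\widehat{\mathrm{ER}}(f_m)\ge(1-C\sqrt\nu)\,\mathrm{ER}_\eta(f_m)$ simultaneously for all chains and all $m$. Combining the three estimates proves the claim. ∎
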